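# Logarithmic Regret for Projection-Free Online Learning on Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the decision set is accessed through a linear optimization oracle. On strongly convex losses, projected gradient descent has regret $O(\log T)$. With one oracle call per round, the best dimension-free bound has been $O(\sqrt T)$, even on strongly convex sets (Wan and Zhang, 2021). We close this gap with an algorithm that has regret $O(\log T)$ on every strongly convex set. More generally, one call every $k$ rounds recovers the regret bound of projected gradient descent up to an additive $O(k\log(1+T/k))$, and we show that such a term is unavoidable.

## 1. Introduction

Projected online gradient descent attains the optimal regret for convex losses, $O(\sqrt T)$ (Zinkevich, 2003), and for strongly convex losses, $O(\log T)$ (Hazan et al., 2007). Its cost is often dominated by the projection. *Projection-free* algorithms replace that step with a call to an oracle that maximizes a linear function over the decision set.

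On general sets this replacement increases the regret. Online Frank-Wolfe has regret $O(T^{3/4})$ for convex losses (Hazan and Kale, 2012), and its variants have regret $O(T^{2/3})$ for strongly convex losses (Garber and Kretzu, 2021; Wan and Zhang, 2021). The first rate is optimal in high dimension (Aggarwal, 2026; Weibel et al., 2026), where regret $O(\sqrt T)$ requires $\Omega(T^2)$ calls (Aggarwal, 2026).

Better rates are possible when the set is *strongly convex*. For convex losses, Mhammedi (2022b) obtained regret $\tilde O(\sqrt T)$ with two calls per round. For strongly convex losses, the best bound we know of is still the $O(\sqrt T)$ of Wan and Zhang (2021). Offline, the rate for smooth and strongly convex objectives recently improved from $O(T^{-2})$ (Garber and Hazan, 2015) to the optimal $O(T^{-4})$ (arXiv:2612.16902). However, using that method to approximate one projection per block of $k$ rounds leads to a bound of order $k\log T+T/k^2$, which is no smaller than $T^{1/3}$.

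Logarithmic regret without projections is known in other settings. It holds on polytopes, with constants that depend on the dimension (Garber and Hazan, 2016). It holds with access to the constraint function or to a membership oracle (Levy and Krause, 2019; Mhammedi, 2022a). It also holds for linear losses on strongly convex sets, provided that the average loss vector stays away from zero (Huang et al., 2017). This leaves open whether a linear oracle suffices for dimension-free logarithmic regret when both the losses and the set are strongly convex.

We show that it does. Our results are as follows.

1. Let the set be $\alpha$-strongly convex and lie between concentric balls of radii $r$ and $D$. Let the losses be $\mu$-strongly convex, possibly nonsmooth, with subgradients of norm at most $G$. We give a deterministic algorithm that uses one oracle call, one subgradient and $O(1)$ vector operations per round. Its regret is at most
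$$\frac{G^2}{2\mu}(1+\log T)+\frac{G}{2r}\Big(D^2+\frac D\alpha\Big)\log(1+10T).$$
The first term is the usual bound for projected gradient descent. The inner ball can be found with two oracle calls.

2. With one call every $k$ rounds, the algorithm satisfies the regret inequality of projected gradient descent, for any nonincreasing step sizes, up to an additive logarithmic term of order $k$. For convex losses, $O(\sqrt T\log T)$ calls *in total* therefore give regret $O(\sqrt T)$. We also adapt to an unknown $\mu$ with one call per round.

3. We prove matching lower bounds. On sets with $D/r=4$, and for $\mu\le\alpha G/2$, the minimax regret with one call every $k$ rounds is $\Theta\big((G^2/\mu+kG/\alpha)\log T\big)$ for large $T$ in high dimension.

The algorithm never approximates a projection. It couples two learners. One takes unconstrained gradient steps and is attracted to a point chosen by the other. The second learner is regularized by a function of the gauge, so it needs only one linear optimization per update, a device that Abernethy et al. (2018) introduced for the squared gauge. The main new step is the choice of the attraction weight, which is inversely proportional to the second learner's radial distance from the boundary. This weight is large enough to make every iterate feasible, and small enough for the error terms of the two learners to cancel.

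### 1.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(c,r)$ for a closed ball. Throughout, $\mathcal K\subset\mathbb R^d$ is compact and convex, has more than one point, and satisfies $0\in\mathcal K\subseteq B(0,D)$.

**Definition 1.** A function $f$, with a chosen subgradient $\nabla f(x)$ at each $x\in\mathcal K$, is *$\mu$-strongly convex* if for all $x,z\in\mathcal K$,
$$f(z)\ge f(x)+\langle\nabla f(x),z-x\rangle+\tfrac\mu2\|z-x\|^2 .$$
We allow $\mu=0$.

**Definition 2.** The set $\mathcal K$ is *$\alpha$-strongly convex* if for all $x,z\in\mathcal K$ and $\theta\in[0,1]$,
$$B\big(\theta x+(1-\theta)z,\ \tfrac\alpha2\theta(1-\theta)\|x-z\|^2\big)\subseteq\mathcal K .$$

Balls of radius at most $1/\alpha$ have this property, and so do their intersections.

**Definition 3.** The *support function* of $\mathcal K$ is $\sigma(u)=\max_{x\in\mathcal K}\langle u,x\rangle\ge0$. The *linear oracle* returns a maximizer $v(u)$, with $v(0)=0$. The *gauge* is $\gamma(x)=\inf\{c>0:x\in c\mathcal K\}$.

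Our analysis uses curvature only through the following property.

**Definition 4.** The set $\mathcal K$ is *$\Lambda$-regular* if for all $u,h\in\mathbb R^d$,
$$\tfrac12\sigma(u+h)^2\le\tfrac12\sigma(u)^2+\sigma(u)\langle v(u),h\rangle+\tfrac\Lambda2\|h\|^2. \tag{1}$$

This is the dual form of strong convexity of $\gamma^2$, the gauge condition of Abernethy et al. (2018). Taking $u=0$ gives
$$\sigma(h)\le\sqrt\Lambda\,\|h\|\quad\text{for all }h,\qquad\text{and hence}\qquad\|x\|\le\sqrt\Lambda\quad\text{for all }x\in\mathcal K. \tag{2}$$

**Lemma 5.** An $\alpha$-strongly convex set is $(D^2+D/\alpha)$-regular. For $p\in(1,2]$, the unit $\ell_p$ and Schatten-$p$ balls are $\frac1{p-1}$-regular.

Statements of this kind are known (Molinaro, 2020; Liu and Grimmer, 2023). Appendix A gives a proof with these constants.

## 2. Minimizing Regret with a Linear Oracle

### 2.1 The online protocol

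In round $t$ the learner may call the oracle, and then plays $x_t\in\mathcal K$. The adversary, who sees the calls and the plays, chooses a convex loss $f_t$. The learner receives $g_t=\nabla f_t(x_t)$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^Tf_t(x_t)-\min_{z\in\mathcal K}\sum_{t=1}^Tf_t(z).$$
We assume that for all $t$ and all $x\in\mathcal K$,
$$\|\nabla f_t(x)\|\le G\qquad\text{and}\qquad-\nabla f_t(x)\in\Gamma\mathcal K, \tag{3}$$
where $G,\Gamma>0$. If $B(0,r)\subseteq\mathcal K$, the first condition implies the second with $\Gamma=G/r$. Conversely, the second bounds the subgradient norms by $\Gamma D$, so we may assume $G\le\Gamma D$.

### 2.2 Algorithms

**Online gradient descent.** Let $0=M_0<M_1\le M_2\le\cdots$. Projected gradient descent with step sizes $1/M_t$ satisfies $\sum_t\langle g_t,x_t-z\rangle\le\mathcal B_T(z)$ for all $z\in\mathcal K$, where
$$\mathcal B_T(z):=\sum_{t=1}^T\frac{M_t-M_{t-1}}2\|x_t-z\|^2+\sum_{t=1}^T\frac{\|g_t\|^2}{2M_t}. \tag{4}$$
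Both of its classical regret bounds follow from this inequality. We will use the notation $\mathcal B_T(z)$ for the same expression evaluated on our own iterates.

**Following the leader with a gauge barrier.** Consider a learner with linear gains that sum to $u$. For a parameter $C>0$, let it choose
$$y(u)\in\arg\max_{y:\ \gamma(y)<1}\ \langle u,y\rangle+C\big(\log(1-\gamma(y))+\gamma(y)\big).$$
This regularizer was used for linear bandits on the ball by Bubeck et al. (2012), and on other curved sets by Kerdreux et al. (2021). Maximizing first over the direction of $y$ and then over its gauge gives a maximizer and the optimal value:
$$y(u)=\frac{\sigma(u)}{C+\sigma(u)}\,v(u),\qquad\Phi(u)=\sigma(u)-C\log\Big(1+\frac{\sigma(u)}C\Big). \tag{5}$$
We take (5) as the definition of $y$ and $\Phi$. The next lemma shows that this learner becomes more stable as it nears the boundary.

**Lemma 6.** If $\mathcal K$ is $\Lambda$-regular, then for all $u,h$,
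$$\Phi(u+h)\le\Phi(u)+\langle y(u),h\rangle+\frac{\Lambda\|h\|^2}{2(C+\sigma(u))}.$$

*Proof.* We have $\Phi=H(\sigma^2/2)$, where $H(a)=\sqrt{2a}-C\log(1+\sqrt{2a}/C)$. The derivative $H'(a)=1/(C+\sqrt{2a})$ is decreasing on $[0,\infty)$, so $H$ is concave. Therefore
$$\Phi(u+h)-\Phi(u)\le\frac{\frac12\sigma(u+h)^2-\frac12\sigma(u)^2}{C+\sigma(u)}.$$
Now apply (1). ∎

### 2.3 Coupling the two learners

Given $y=y(u)$ and a weight $\eta$, consider the unconstrained step
$$x_{t+1}=\arg\min_{x\in\mathbb R^d}\ \langle g_t,x\rangle+\frac{M_t}2\|x-x_t\|^2+\frac\eta2\|x-y\|^2 .$$
Its solution is a convex combination of $x_t$ and $y-g_t/\eta$. By (3) and (5), the latter point lies in $\mathcal K$ as soon as
$$\eta\ge\Gamma\,(C+\sigma(u))/C .$$
The attraction also adds a negative quadratic term to the regret. We will see that this term cancels the quadratic term of Lemma 6, over a block of $k$ rounds, as long as
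$$\eta\le2\,(C+\sigma(u))/(k\Lambda).$$
The two conditions depend on $u$ in the same way. The single choice $C=k\Lambda\Gamma/2$ therefore allows both to hold for every $u$.

Cancellation between the regret terms of two learners is familiar from fast rates in games (Rakhlin and Sridharan, 2013; Syrgkanis et al., 2015; Abernethy et al., 2018). In offline optimization, Asgari and Neely (2022) also couple a subgradient sequence with an oracle sequence through their accumulated difference. Their subgradient iterates need not be feasible.

## 3. Logarithmic regret on strongly convex sets

### 3.1 Gradient descent with one oracle call per block

Substituting the choices of Section 2.3 gives the following method.

> **Algorithm 1.** Gradient descent with a linear oracle
>
> **Input:** $\Lambda$, $\Gamma$, $k$, and a partition of the rounds into consecutive blocks $I_1,\dots,I_J$, each of length at most $k$.
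>
> Set $x_1=0$ and $u_1=0$. For $j=1,\dots,J$:
>
> 1. Set $v_j=v(u_j)$ and $\beta_j=2\langle u_j,v_j\rangle/(k\Lambda)$.
> 2. For each $t\in I_j$, play $x_t$, receive $g_t$, choose $M_t$, and set
> $$x_{t+1}=\frac{M_tx_t+\beta_jv_j-g_t}{M_t+\beta_j+\Gamma}.$$
> 3. Set $u_{j+1}=u_j+\sum_{t\in I_j}\big(M_t(x_t-x_{t+1})-g_t\big)$.

The first block needs no oracle call, since $u_1=0$. With blocks of length $k$, the algorithm makes at most $T/k$ calls.

**Theorem 7.** Let $\mathcal K$ be $\Lambda$-regular. Let $g_1,\dots,g_T$ be any vectors with $-g_t\in\Gamma\mathcal K$, and let $0<M_1\le\dots\le M_T$. Both sequences may be chosen adaptively. Then every iterate of Algorithm 1 lies in $\mathcal K$, and for all $z\in\mathcal K$,
$$\sum_{t=1}^T\langle g_t,x_t-z\rangle\le\mathcal B_T(z)+\frac{k\Lambda\Gamma}2\log\Big(1+\frac{2T+4M_T/\Gamma}k\Big).$$

**Corollary 8.** Let $\mathcal K$ be $\Lambda$-regular and assume (3).

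(a) If the losses are $\mu$-strongly convex with $\mu>0$, the choice $M_t=\mu t$ gives, for every $T$,
$$\mathrm{Reg}_T\le\frac{G^2}{2\mu}(1+\log T)+\frac{k\Lambda\Gamma}2\log\Big(1+\frac{10T}k\Big).$$

(b) If the losses are convex, the choice $M_t=G\sqrt T/D$ gives
$$\mathrm{Reg}_T\le GD\sqrt T+\frac{k\Lambda\Gamma}2\log\Big(1+\frac{6T}k\Big).$$

*Proof.* For (a), we have $f_t(x_t)-f_t(z)\le\langle g_t,x_t-z\rangle-\frac\mu2\|x_t-z\|^2$. The negative terms cancel the first sum in (4), and the second sum is at most $G^2(1+\log T)/(2\mu)$. To simplify the logarithm, let $x$ be a point of largest norm in $\mathcal K$. By (3),
$$\mu\|x\|^2\le\langle\nabla f_1(x)-\nabla f_1(0),x\rangle\le2\Gamma\|x\|^2,$$
so $M_T\le2\Gamma T$.

For (b), each sum in (4) is at most $GD\sqrt T/2$, and $M_T\le\Gamma T$. ∎

The bound announced in the introduction is part (a) with $k=1$, $\Lambda=D^2+D/\alpha$ and $\Gamma=G/r$. Appendix B shows how to find the inner ball when none is given. In part (b), taking $k=\lceil\sqrt T/\log T\rceil$ for $T\ge2$ gives regret $O((GD+\Lambda\Gamma)\sqrt T)$ with at most $\sqrt T\log T$ calls.

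The constant $\Gamma$ can be much smaller than $G/r$. For example, take the losses $f_t(X)=|X_{i_tj_t}-b_t|+\frac\mu2\|X\|_F^2$ on the unit Schatten-$p$ ball, with $p\in(1,2]$. Then $G=\Gamma=1+\mu$ and $\Lambda=1/(p-1)$ are valid, and the regret bound does not depend on the size of the matrix.

### 3.2 Proof of Theorem 7

**Feasibility.** We have $\beta_j=2\sigma(u_j)/(k\Lambda)\ge0$. The point $x_{t+1}$ is the weighted average of $x_t$, $v_j$ and $-g_t/\Gamma$, with weights $M_t$, $\beta_j$ and $\Gamma$. By induction all three points lie in $\mathcal K$, so $x_{t+1}\in\mathcal K$.

**Notation.** Use (5) with $C=k\Lambda\Gamma/2$, and put
$$y_j=y(u_j),\qquad\eta_j=\beta_j+\Gamma=\frac{2(C+\sigma(u_j))}{k\Lambda},\qquad\Delta_t=\eta_j(x_{t+1}-y_j)\quad\text{for }t\in I_j .$$
Since $\eta_jy_j=\beta_jv_j$, the updates of Algorithm 1 can be written as
$$M_t(x_t-x_{t+1})=g_t+\Delta_t,\qquad u_{j+1}=u_j+\sum_{t\in I_j}\Delta_t. \tag{6}$$

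**The $x$-learner.** Fix $z\in\mathcal K$. By (6),
$$\langle g_t+\Delta_t,x_{t+1}-z\rangle=\frac{M_t}2\Big(\|x_t-z\|^2-\|x_{t+1}-z\|^2-\|x_t-x_{t+1}\|^2\Big).$$
Add to this the inequality $\langle g_t,x_t-x_{t+1}\rangle\le\frac{\|g_t\|^2}{2M_t}+\frac{M_t}2\|x_t-x_{t+1}\|^2$. We get
$$\langle g_t,x_t-z\rangle\le\frac{M_t}2\Big(\|x_t-z\|^2-\|x_{t+1}-z\|^2\Big)+\frac{\|g_t\|^2}{2M_t}+\langle\Delta_t,z-x_{t+1}\rangle .$$
Now substitute $x_{t+1}=y_j+\Delta_t/\eta_j$ in the last term and sum over $t$:
$$\sum_{t=1}^T\langle g_t,x_t-z\rangle\le\mathcal B_T(z)+\sum_j\sum_{t\in I_j}\langle\Delta_t,z-y_j\rangle-\sum_j\sum_{t\in I_j}\frac{\|\Delta_t\|^2}{\eta_j}. \tag{7}$$

**The $y$-learner.** The middle sum in (7) is the regret of the points $y_j$ for the linear gains $\Delta_t$. Apply Lemma 6 with $u=u_j$ and $h=\sum_{t\in I_j}\Delta_t$. By Cauchy-Schwarz, $\|h\|^2\le k\sum_{t\in I_j}\|\Delta_t\|^2$. The formula for $\eta_j$ then gives
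$$\Phi(u_{j+1})-\Phi(u_j)\le\sum_{t\in I_j}\langle\Delta_t,y_j\rangle+\sum_{t\in I_j}\frac{\|\Delta_t\|^2}{\eta_j}.$$
Sum over $j$, and use $\Phi(u_1)=0$ and $\sum_t\langle\Delta_t,z\rangle=\langle u_{J+1},z\rangle\le\sigma(u_{J+1})$. This yields
$$\sum_j\sum_{t\in I_j}\langle\Delta_t,z-y_j\rangle\le\sigma(u_{J+1})-\Phi(u_{J+1})+\sum_j\sum_{t\in I_j}\frac{\|\Delta_t\|^2}{\eta_j}. \tag{8}$$

**Combining the bounds.** The quadratic sums in (7) and (8) cancel. By (5),
$$\sum_{t=1}^T\langle g_t,x_t-z\rangle\le\mathcal B_T(z)+C\log\Big(1+\frac{\sigma(u_{J+1})}C\Big).$$
Finally, summation by parts in (6) gives
$$u_{J+1}=\sum_{t=1}^T(M_t-M_{t-1})(x_t-x_{T+1})-\sum_{t=1}^Tg_t .$$
By (2), $\|x_t-x_{T+1}\|\le2\sqrt\Lambda$ and $\|g_t\|\le\Gamma\sqrt\Lambda$. Hence $\sigma(u_{J+1})\le\sqrt\Lambda\,\|u_{J+1}\|\le\Lambda(2M_T+\Gamma T)$. Dividing by $C=k\Lambda\Gamma/2$ gives the stated bound. ∎

## 4. Lower bounds and unknown strong convexity

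Theorem 7 charges an additive term for using the oracle. We now show that this term is needed, including its dependence on $k$ and on the curvature.

For $0<\alpha\le\frac12$, let $\mathfrak K_\alpha$ be the class of $\alpha$-strongly convex sets with $B(0,\frac14)\subseteq\mathcal K\subseteq B(0,1)$. A possibly randomized learner is *admissible* if it accesses $\mathcal K$ only through the oracle and, for every $\mathcal K\in\mathfrak K_\alpha$ and every adversary, plays inside $\mathcal K$ with probability one. It may know $\alpha,\mu,G,T$, observe each loss in full, and use unlimited computation.

**Theorem 9.** Let $0<\alpha\le\frac12$, $0\le\mu\le\alpha G/2$ and $d\ge T+3$. Fix an admissible learner. In each case below, there are a set in $\mathfrak K_\alpha$ and an adversary, using $\mu$-strongly convex losses with gradient norms at most $G$, for which the stated bound holds almost surely.

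(a) If the learner calls the oracle only in rounds $1,k+1,2k+1,\dots$, at most once in each, then
$$\mathrm{Reg}_T\ge\frac{kG}{36\alpha}\log\frac{\alpha^2T}k .$$

(b) If $T$ is even and the learner makes at most $Q$ calls at times of its choice, where $2/\alpha^2\le Q\le T$, then
$$\mathrm{Reg}_T\ge\frac{GT}{288\,\alpha Q}.$$

(c) If $\mu>0$, then whatever the number of calls,
$$\mathrm{Reg}_T\ge\frac{G^2}{8\mu}\log\frac{\mu^2T}{G^2}.$$

The proof is in Appendix C. Part (c) is classical (Abernethy et al., 2008), and we include it to cover this range of parameters.

On $\mathfrak K_\alpha$ we may take $\Lambda=1+1/\alpha$ and $\Gamma=4G$, so that $\Lambda\Gamma/2\le3G/\alpha$. Suppose that $0<\mu\le\alpha G/2$ and $T\ge\max\{G^4/\mu^4,\,k^2/\alpha^4\}$. Then Corollary 8 and Theorem 9 show that the minimax regret with one call every $k$ rounds, in the worst case over dimensions, is
$$\Theta\Big(\Big(\frac{G^2}\mu+\frac{kG}\alpha\Big)\log T\Big).$$
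We do not determine the best coefficient of $\log T$ when $\mu\gg\alpha G$ or $D\gg r$.

Part (b) concerns the total number of calls. For fixed parameters, logarithmic regret requires $\Omega(T/\log T)$ calls, and regret $O(\sqrt T)$ on convex losses requires $\Omega(\sqrt T)$ calls. Corollary 8 meets both counts within a factor $O(\log T)$.

The additive term in Corollary 8(a) does not involve $\mu$. A copy of Algorithm 1 tuned to a small $\mu$ can therefore afford long blocks, and many copies can share one oracle call per round. This gives our last result, which is proved in Appendix D.

**Theorem 10.** Let $\mathcal K$ be $\Lambda$-regular, assume (3), and let $T\ge2$. There is a deterministic learner, given only $\Lambda,\Gamma,G,D,T$, that uses at most one oracle call and $O(\log T)$ subgradients per round and has both of the following guarantees. On convex losses its regret is $O(GD\sqrt T+\Lambda\Gamma\log T)$. For every $\mu>0$, on $\mu$-strongly convex losses its regret is
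$$O\Big(\Big(1+\frac{\Lambda\Gamma}{GD}\Big)\Big(\frac{G^2}\mu+GD\Big)\log T\Big).$$

## Appendix A. Proof of Lemma 5

Let $u\ne0$, $v=v(u)$ and $x\in\mathcal K$. For $\theta\in(0,1)$, the point
$$v+\theta(x-v)+\tfrac\alpha2\theta(1-\theta)\|x-v\|^2\,u/\|u\|$$
lies in $\mathcal K$, so its inner product with $u$ is at most $\langle u,v\rangle$. Dividing by $\theta$ and letting $\theta\to0$ gives
$$\langle u,v-x\rangle\ge\tfrac\alpha2\|u\|\,\|v-x\|^2 .$$
This also holds for $u=0$.

Write $v'=v(u')$. Add the inequality for the pair $(u,v')$ to the one for $(u',v)$, and apply Cauchy-Schwarz. This gives the Lipschitz estimate
$$\alpha\,(\|u\|+\|u'\|)\,\|v-v'\|\le2\|u-u'\|,$$
which also appears in Abernethy et al. (2018). Assume without loss of generality that $\|u\|\le\|u'\|$. Since $\sigma$ is $D$-Lipschitz and $\sigma(u)\le D\|u\|$,
$$\|\sigma(u')v'-\sigma(u)v\|\le|\sigma(u')-\sigma(u)|\,\|v'\|+\sigma(u)\|v'-v\|\le\Big(D^2+\frac D\alpha\Big)\|u-u'\| .$$
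The vector $\sigma(u)v(u)$ is a subgradient of the convex function $\frac12\sigma^2$ at $u$. Integrating it along the segment from $u$ to $u+h$ gives (1).

For the unit $\ell_p$ or Schatten-$p$ ball, $\sigma=\|\cdot\|_q$ with $q=p/(p-1)\ge2$. In both cases $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$ (Ball et al., 1994). Since $\|h\|_q\le\|h\|$ and $q-1=1/(p-1)$, inequality (1) follows. ∎

## Appendix B. Finding an inner ball

Let $\mathcal K$ be $\alpha$-strongly convex with diameter $\delta>0$. In this appendix we do not assume that it contains the origin. Two oracle calls locate a ball inside it, as also observed in arXiv:2612.16902.

Choose a unit vector $e$ and let $v^\pm=v(\pm e)$. By Definition 2, $\mathcal K$ contains the ball with center $(v^++v^-)/2$ and radius
$$r=\alpha\|v^+-v^-\|^2/8 .$$
Applied to the endpoints of a diameter, the same definition shows that $\mathcal K$ contains a ball of radius $\alpha\delta^2/8$. Therefore
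$$\delta\ge\|v^+-v^-\|\ge\langle e,v^+-v^-\rangle\ge\alpha\delta^2/4 .$$
It follows that $r\ge\alpha^3\delta^4/128$ and $\delta\le4/\alpha$.

The learner makes these calls in the first two rounds and plays $v^+$ in both, which adds at most $2G\delta$ to its regret. It then moves the origin to $(v^++v^-)/2$ and runs Algorithm 1. It can use $D=\delta$, or $D=4/\alpha$ if the diameter is unknown. Knowledge of $\alpha$, $\mu$ and $G$ thus suffices for regret $O(\log T)$, with a constant that depends only on $\alpha,\delta,\mu,G$.

## Appendix C. Proof of Theorem 9

### C.1 What an admissible learner can play

Fix a unit vector $a_0$, and set
$$R=\frac1{2\alpha}\ge1,\qquad c=-\Big(R-\frac12\Big)a_0,\qquad\mathcal K_0=B(0,1)\cap B(c,R).$$
Then $\mathcal K_0\in\mathfrak K_\alpha$. We consider adversaries that are deterministic functions of the learner's queries and plays. Such an adversary for $\mathcal K_0$ is also a valid adversary for every convex subset of $\mathcal K_0$.

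**Lemma 11.** Run an admissible learner on $\mathcal K_0$. Almost surely, for every $t$ and every unit vector $e$ orthogonal to $a_0$ and to all queries made before $x_t$ is played, the vector $\xi_t=(x_t-c)/R$ satisfies
$$\|\xi_t\|^2+2\langle e,\xi_t\rangle\le1 .$$

*Proof.* Put $c'=c-Re$. The claim says that $x_t$ lies in $B':=B(c',\sqrt2R)$.

By symmetry and uniqueness of the maximizer, the answer $v$ to a query $u$ lies in the span of $u$ and $a_0$. Each earlier answer therefore satisfies $\|v-c'\|^2=\|v-c\|^2+R^2\le2R^2$, so it lies in $B'$. Also, for $R\ge1$,
$$\|c'\|^2=2R^2-R+\tfrac14\le\big(\sqrt2R-\tfrac14\big)^2,$$
so $B'$ contains $B(0,\frac14)$.

Suppose that $x_t\notin B'$. Then some ball $B''$ with rational center and rational radius less than $2R=1/\alpha$ contains $B'$ and excludes $x_t$. The set $\mathcal K'=\mathcal K_0\cap B''$ belongs to $\mathfrak K_\alpha$ and contains all earlier answers. These are therefore also the answers of the oracle for $\mathcal K'$. With the same random seed, the run on $\mathcal K'$ agrees with the run on $\mathcal K_0$ up to the play $x_t$, which is infeasible for $\mathcal K'$.

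For each fixed $B''$, admissibility says that this happens with probability zero. There are only countably many such balls. ∎

### C.2 The adversary

The adversary divides the rounds into blocks so that no call occurs between two plays of the same block. Block $j$ has length $k_j$ and ends at round $t_j$, and there are $J$ blocks. Each block is declared *active* or *passive* when it begins. We give the rules in Section C.3.

In a passive block, set $e_j=0$. In an active block, let $e_j$ be a unit vector orthogonal to $a_0$, to $a_{j-1}$ and to all queries so far, chosen by Gram-Schmidt. It exists because there are at most $T$ queries and $d\ge T+3$. Throughout block $j$ the loss is
$$f_t(x)=\frac\mu2\|x-c\|^2-\frac G4\langle2a_{j-1}+e_j,\ x-c\rangle .$$
After the block, starting from $Y_0=0$, set
$$Y_j=Y_{j-1}+k_j(2a_{j-1}+e_j),\qquad a_j=Y_j/\|Y_j\| .$$
Since $\mu R\le G/4$, the gradients on $\mathcal K_0$ have norm at most $(1+\sqrt5)G/4<G$.

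**Lemma 12.** If $\sum_{j\text{ active}}k_j^2/t_j^2\le2\alpha^2$, then almost surely
$$\mathrm{Reg}_T\ge\frac G{36\alpha}\sum_{j\text{ active}}\frac{k_j^2}{t_j}.$$

*Proof.* We first bound the learner's loss. Let $s=\|\xi_t\|\le1$. We have $\langle e_j,\xi_t\rangle\le(1-s^2)/2$, by Lemma 11 in active blocks and trivially in passive ones. Hence
$$f_t(x_t)\ge\frac{\mu R^2s^2}2-\frac{GR}4\Big(2s+\frac{1-s^2}2\Big).$$
The derivative of the right side in $s$ is at most $R(\mu R-G/4)\le0$ on $[0,1]$. Its minimum is therefore at $s=1$, and
$$f_t(x_t)\ge\frac{\mu R^2}2-\frac{GR}2. \tag{9}$$

Next we track $\|Y_j\|$. A passive block increases it by $2k_j$. In an active block,
$$\|Y_j\|^2=(\|Y_{j-1}\|+2k_j)^2+k_j^2 .$$
In particular $2t_j\le\|Y_j\|\le\sqrt5\,t_j$ for all $j$. For an active block it follows that
$$\|Y_j\|-\|Y_{j-1}\|-2k_j\ge\frac{k_j^2}{2\|Y_j\|}\ge\frac{k_j^2}{2\sqrt5\,t_j}. \tag{10}$$

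Our comparator is $z=c+Ra_J=\frac12a_0+R(a_J-a_0)$, and we check that it is feasible. A passive block leaves $a_j$ unchanged. In an active block, $a_j=\cos\theta_j\,a_{j-1}+\sin\theta_j\,e_j$, where $\theta_j\in[0,\pi/2]$ and $\sin\theta_j=k_j/\|Y_j\|\le k_j/(2t_j)$. Since $e_j\perp a_0$,
$$\langle a_J,a_0\rangle=\prod_{j\text{ active}}\cos\theta_j\ge1-\sum_{j\text{ active}}\sin^2\theta_j\ge1-\frac{\alpha^2}2 .$$
Thus $\|a_J-a_0\|\le\alpha$, which gives $\|z\|\le1$ and $z\in\mathcal K_0$.

The total loss of $z$ is $T\mu R^2/2-GR\|Y_J\|/4$. By (9) and (10),
$$\mathrm{Reg}_T\ge\frac{GR}4\big(\|Y_J\|-2T\big)\ge\frac G{16\sqrt5\,\alpha}\sum_{j\text{ active}}\frac{k_j^2}{t_j},$$
and $16\sqrt5<36$. ∎

### C.3 The three bounds

**Part (a).** Use blocks of length $k$, and let $n=\lceil1/(2\alpha^2)\rceil$. Declare block $j$ active when $n<j\le\lfloor T/k\rfloor$. For these blocks $k_j/t_j=1/j$, and $\sum_{j>n}j^{-2}\le1/n\le2\alpha^2$, so Lemma 12 applies. Since $n+1\le1/\alpha^2$,
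$$\sum_{j\text{ active}}\frac{k_j^2}{t_j}\ge k\log\frac{\lfloor T/k\rfloor+1}{n+1}\ge k\log\frac{\alpha^2T}k .$$

**Part (b).** Make each of the first $T/2$ rounds a passive block, and make all later blocks active. Put $k=\lceil T/Q\rceil\le2T/Q$. In the second half, start a new block whenever the learner has made a call since its last play, or the current block has reached length $k$.

Active blocks have $k_j\le k$ and $t_j\ge T/2$, and their lengths sum to $T/2$. Hence
$$\sum_{j\text{ active}}\frac{k_j^2}{t_j^2}\le\frac{2k}T\le\frac4Q\le2\alpha^2,$$
and Lemma 12 applies. There are at most $1+Q+T/(2k)\le2Q$ active blocks. By Cauchy-Schwarz,
$$\sum_{j\text{ active}}\frac{k_j^2}{t_j}\ge\frac1T\cdot\frac{(T/2)^2}{2Q}=\frac T{8Q}.$$

**Part (c).** Take $\mathcal K=B(0,1)$ and $n=\lceil G^2/(4\mu^2)\rceil$. Since $\mu\le G/4$, we have $n+1\le G^2/\mu^2$. Starting from $p_1=0$, the adversary sets
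$$f_t(x)=\langle b_t,x-p_t\rangle+\frac\mu2\|x-p_t\|^2,\qquad p_{t+1}=p_t-\frac{b_t}{\mu t}.$$
Here $b_t=0$ for $t\le n$. For $t>n$, the vector $b_t$ has norm $G/2$ and is orthogonal to $x_t$ and $p_t$.

By orthogonality, $f_t(x_t)\ge0$ and $\|p_t\|^2\le\sum_{s>n}G^2/(4\mu^2s^2)\le1$. The gradients on $\mathcal K$ thus have norm at most $G/2+2\mu\le G$. Completing the square shows, by induction on $T$, that
$$\sum_{t=1}^Tf_t(x)=\frac{\mu T}2\|x-p_{T+1}\|^2-\sum_{t=1}^T\frac{\|b_t\|^2}{2\mu t}.$$
Comparing with $p_{T+1}\in\mathcal K$ gives
$$\mathrm{Reg}_T\ge\frac{G^2}{8\mu}\sum_{n<t\le T}\frac1t\ge\frac{G^2}{8\mu}\log\frac{T+1}{n+1}\ge\frac{G^2}{8\mu}\log\frac{\mu^2T}{G^2}.$$
∎

## Appendix D. Proof of Theorem 10

**The copies.** Let $N=\lceil\log_2T\rceil$. We run copies $i=0,\dots,N$ of Algorithm 1, each on the subgradients at its own iterates $x_t^i$. Copy $0$ uses $M_t=G\sqrt T/D$. Copy $i\ge1$ uses $M_t=\mu_it$, where $\mu_i=2^{-i}G/D$.

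Copy $i$ has $k=2^{i+1}$. After its first block, it starts a new block in each round $t\equiv2^i\pmod{2^{i+1}}$. These residue classes are disjoint, and first blocks need no call. So at most one oracle call is made per round.

**Aggregation.** We combine the copies on linearized losses, as in Zhang et al. (2022), using the tilted weights of van Erven and Koolen (2016). Set
$$\lambda_0=\frac1{4GD\sqrt T},\quad W_{1,0}=\frac12,\qquad\lambda_i=\frac{\mu_i}{2G^2},\quad W_{1,i}=\frac1{2N}\quad(i\ge1).$$
The learner plays and updates according to
$$x_t=\frac{\sum_i\lambda_iW_{t,i}\,x_t^i}{\sum_i\lambda_iW_{t,i}},\qquad r_{t,i}=\langle\nabla f_t(x_t),x_t-x_t^i\rangle,\qquad W_{t+1,i}=W_{t,i}(1+\lambda_ir_{t,i}).$$
By induction, $x_t\in\mathcal K$, $|\lambda_ir_{t,i}|\le2GD\lambda_i\le\frac12$, and the weights are positive.

The definition of $x_t$ gives $\sum_i\lambda_iW_{t,i}r_{t,i}=0$, so the weights always sum to one. Using $W_{T+1,i}\le1$ and $\log(1+a)\ge a-a^2$ for $|a|\le\frac12$, we obtain
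$$\sum_tr_{t,i}\le\frac{\log(1/W_{1,i})}{\lambda_i}+\lambda_iG^2\sum_t\|x_t-x_t^i\|^2. \tag{11}$$

**Convex losses.** By (11), the learner's loss exceeds that of copy $0$ by at most $(4\log2+1)GD\sqrt T$. Corollary 8(b) with $k=2$ gives the first guarantee.

**Strongly convex losses.** If $\mu<\mu_N$, the trivial bound $\mathrm{Reg}_T\le2GDT\le2G^2/\mu$ suffices. Otherwise let $i\ge1$ be the smallest index with $\mu_i\le\mu$. Then $G^2/\mu_i\le2\max\{G^2/\mu,\,GD\}$.

Strong convexity gives $f_t(x_t)-f_t(x_t^i)\le r_{t,i}-\frac{\mu_i}2\|x_t-x_t^i\|^2$, and $\lambda_iG^2=\mu_i/2$. So (11) yields
$$\sum_t\big(f_t(x_t)-f_t(x_t^i)\big)\le\frac{2G^2}{\mu_i}\log(2N).$$
The losses are $\mu_i$-strongly convex, and $2^i=G/(D\mu_i)$. By Corollary 8(a), copy $i$ has regret at most
$$\frac{G^2}{2\mu_i}(1+\log T)+\frac{\Lambda\Gamma}{GD}\cdot\frac{G^2}{\mu_i}\log(1+10T).$$
Adding the last two bounds gives the second guarantee. ∎
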